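# MINIMAX RATES FOR THE ERROR DISTRIBUTION IN NONPARAMETRIC REGRESSION WITH CURRENT STATUS DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the error distribution $F$ can be estimated in nonparametric regression with current status data. The regression function is Hölder of order $s$ in $d$ variables, and $F$ is Hölder of order $t\ge1$ with slope bounded below. The covariate and the examination time have a known density, bounded above and below on a sufficiently wide box. If $t>1$ and $s/d\neq1/(2t-1)$, the minimax rate for $F$ at a point is
$$n^{-t/(2t+1)}+n^{-st/(2s+d)}(\log n)^{-t(s+d)/(2s+d)}+n^{-4s/(4s+d)}.$$
In the remaining cases this is the rate up to a power of $\log n$. The second term arises because the phase of a fine oscillation of $F$ cannot be recovered, which we prove by a percolation argument. The matching estimator uses bias corrections of order up to $\log n$.

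*Key words and phrases:* Current status data, error distribution, unknown link, generated regressor, minimax rate, higher order bias correction, percolation.

## 1. Introduction

In a current status study each subject is examined once, and the record shows only whether failure has already occurred. Honda (2004) considered independent copies $(Y_i,C_i,X_i)$, $i\le n$, of
$$Y=I\{g(X)+\epsilon\le C\},\tag{1.1}$$
where $C$ is the examination time, possibly on a logarithmic scale. Both $g$ and the distribution function $F$ of $\epsilon$ are unknown. By localizing the rank estimator of Han (1987), he estimated $g(x)-g(x_0)$ at the usual nonparametric rate without estimating $F$.

We ask the converse question: what does it cost to estimate $F$ without knowing $g$? It is $F$ that distinguishes, say, Weibull from log-normal failure times. Since $F$ has one argument, one may hope that it escapes the curse of dimensionality that affects $g$. We determine how far this is true.

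In econometrics, (1.1) is a binary choice model with an unknown link. Matzkin (1992) proved identification and consistency for models of this kind, and Lewbel *et al.* (2011) estimated moments and quantiles of the latent variable. Horowitz (2001) and Horowitz and Mammen (2007) estimated an unknown link along with an additive index, under assumptions that yield one-dimensional rates. Mammen *et al.* (2012) analyzed smoothing on an estimated regressor. These are the closest results that we know, and they do not give a minimax rate for the link when the index is rough or has many arguments.

In statistics, the case without covariates is treated in Groeneboom and Wellner (1992). Plancade (2011) and Wu and Zhou (2026) gave rates for the conditional failure probability, without the location structure. For uncensored responses, Akritas and Van Keilegom (2001), Efromovich (2005) and Müller *et al.* (2009) gave conditions under which an unknown $g$ does not change the rate for the error law. Wang *et al.* (2008) and Shen *et al.* (2020) found the effect of a rough $g$ on estimating the error variance.

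We now state our assumptions. Fix $s>0$, $t\ge1$, $M\ge50$ and $u_0\in[-1,1]$. Let $\underline s$ be the largest integer strictly below $s$. Write $[\varphi]_s$ for the Hölder seminorm, with exponent $s-\underline s$, of the derivatives of order $\underline s$. The norm $\|\varphi\|_{(s)}$ is the maximum of $[\varphi]_s$ and the sup norms of the derivatives of orders $0,\dots,\underline s$.

**A1.** $\epsilon$ is independent of $(X,C)$.

**A2.** $(X,C)$ takes values in $[0,1]^d\times[-4,4]$ and has a known density $f$ with $1/M\le f\le M$.

**A3.** $g$ belongs to the class $\mathcal G$ defined by $\|g\|_{(s)}\le M$, $|g|\le1$ and $\int g\,dx=0$.

**A4.** On $[-5,5]$ we have $\|F\|_{(t)}\le M$ and $F(u')-F(u)\ge(u'-u)/M$ for $u<u'$.

The condition $\int g=0$ fixes the location of $F$. As in Honda (2004), $C$ may depend on $X$, and the examination times need not cover the support of the failure time. Unlike him, we assume that $f$ is known.

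Put
$$h=1/\lceil(n/\log n)^{1/(2s+d)}\rceil,\qquad\delta=h^s,$$
$$r_n=n^{-t/(2t+1)}+(\delta/\log n)^t+n^{-4s/(4s+d)}.\tag{1.2}$$
The polynomial exponents of the three terms are
$$\rho_1=\frac t{2t+1},\qquad\rho_2=\frac{st}{2s+d},\qquad\rho_3=\frac{4s}{4s+d}.$$
We call $(s,t,d)$ *exceptional* if $\rho_1=\rho_2\le\rho_3$. This forces $s/d=1/(2t-1)$.

Let $\mathcal R_n$ be the minimax root mean squared error for $F(u_0)$ under A1–4. We prove that $\mathcal R_n\asymp r_n$ if $t>1$ and $(s,t,d)$ is not exceptional. In the other cases our bounds differ by at most a power of $\log n$.

The first term of (1.2) is the rate for known $g$. The third is the familiar rate for quadratic functionals (Bickel and Ritov (1988)). We have not found the second in the literature.

Several of our tools are borrowed. Weighting by $1/f$ follows Lewbel (2000). Estimating products at selected resolutions follows Kerkyacharian and Picard (1996), Tchetgen *et al.* (2008) and Robins *et al.* (2008). Polynomials of degree $\log n$ were used for nonsmooth functionals by Lepski *et al.* (1999) and Cai and Low (2011). The comparison with percolation is in the spirit of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020). The lower bound for the third term adapts the variance lower bounds cited above.

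To define the estimator we need some notation. Let $P_j$ be the $L_2[0,1]^d$ projection onto piecewise polynomials of degree at most $\underline s$ on the grid of side $2^{-j}h$. Put $\Delta_0=P_0$ and $\Delta_j=P_j-P_{j-1}$. These are mutually orthogonal projections, and we use the same symbols for their kernels.

Let $\chi$ be a smooth probability density supported in $[-1,1]$ with $\chi(0)>0$. Let $\chi_1$ be smooth, equal to 1 on $[-2,2]$ and supported in $[-3,3]$. Let $K$ be an even Schwartz function whose Fourier transform equals 1 on $[-1/2,1/2]$ and vanishes off $[-1,1]$. Put $K_\omega(u)=\omega K(\omega u)$, $H_1=K$, and $H_\omega=K_\omega-K_{\omega/2}$ for $\omega=2,4,\dots$.

Write $W_i=Y_i/f(X_i,C_i)$, and divide the sample into three parts of size $\lfloor n/3\rfloor$.

*First part.* Let $\hat\Phi(x,z)$ be the average of $P_0(x,X_i)\chi(C_i-z)W_i$. Using the origin as a pivot, choose $\tilde g\in\mathcal G$ measurably so as to minimize, to within $\delta$,
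$$\sup_x|\hat\Phi(x,\tilde g(x)-\tilde g(0))-\hat\Phi(0,0)|.\tag{1.3}$$
Put $U_i=C_i-\tilde g(X_i)$ and $w=\tilde g-g$. In the other two parts, $\mathrm E(Y_i\mid X_i,C_i,\tilde g)=F(U_i+w(X_i))$.

*Second part.* Let $\hat\mu$ be the average of $\chi(U_i)W_i$. Let $\hat\lambda$ be the larger of $1/M$ and the average of $-\chi'(U_i)W_i$. Put
$$V_i=\frac{\chi(U_i)(Y_i-\hat\mu)}{\hat\lambda f(X_i,C_i)}.$$

*Third part.* We would like to smooth $Y$ against $U+w(X)$. We therefore expand the kernel in powers of $w$, which we measure through the $V_i$. For each $k\le\log n$, take $k+1$ disjoint groups of size $m=\lfloor n/(3k+3)\rfloor$ from the third part. For a vector of levels $\mathbf j=(j_0,\dots,j_k)$, define
$$\hat\psi_0(x)=\frac1m\sum_{\text{group }0}\Delta_{j_0}(x,X_i)H_\omega^{(k)}(U_i-u_0)\chi_1(U_i)W_i,$$
$$\hat\psi_l(x)=\frac1m\sum_{\text{group }l}\Delta_{j_l}(x,X_i)V_i\quad(1\le l\le k),\qquad T_{\omega,k,\mathbf j}=\int\prod_{l=0}^k\hat\psi_l(x)\,dx .$$

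Put $|\mathbf j|=\sum j_l$, $\kappa=k+I\{j_0\ge1\}$ and $D_\omega=\delta n^{1/2}\omega^{1/2-t}$. When $\kappa=2$, let $j\le j'$ be the last two entries of $\mathbf j$ in increasing order, and put $N(\mathbf j)=1+2^{jd/2}/\sqrt{\log n}$. Otherwise put $N(\mathbf j)=2^{d|\mathbf j|/2}$. We *keep* $\mathbf j$ if
$$\kappa\le1\text{ and }\mathbf j=0,\qquad\text{or}\qquad\kappa\ge2\text{ and }N(\mathbf j)/D_\omega\le2^{-s|\mathbf j|}.$$
The estimator $\hat F(u_0)$ is the projection onto $[0,1]$ of the finite sum
$$\sum_{\omega=1,2,4,\dots,\Omega}\ \sum_{0\le k\le\log n}\frac1{k!}\sum_{\mathbf j\text{ kept}}T_{\omega,k,\mathbf j}.\tag{1.4}$$
Here $\Omega$ is the largest power of 2 not exceeding $c_1r_n^{-1/t}$, where $c_1$ is a small constant. In the exceptional case we use $1/\delta$ in place of $c_1r_n^{-1/t}$.

Section 2 bounds the risk of (1.4), and Section 3 gives the lower bound. Section 4 compares the three terms. The lemmas are proved in Section 5.

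## 2. Risk of the estimator

Throughout, $n$ is large. The letter $A$ denotes constants, changing from line to line, that depend on $s,t,d,M$ but not on $n,k,\omega$ or $c_1$. Constants implied by $O(\cdot)$ may depend on $c_1$.

**THEOREM 2.1.** *Suppose A1–4 hold and $c_1$ is sufficiently small. If $(s,t,d)$ is not exceptional, then*
$$[\mathrm E\{\hat F(u_0)-F(u_0)\}^2]^{1/2}=O(r_n),$$
*uniformly in $F$, $g$, $f$ and $u_0$. In the exceptional case the bound is $O(r_n(\log n)^{3/2})$.*

The proof needs two lemmas. Put $e_n=(\log n/n)^{1/2}$, so that $e_n\le A\delta$ and $e_n=o(r_n)$. Define
$$\Psi(z)=\int\chi(u)F(u+z)\,du,\qquad v(x)=\frac{\Psi(w(x))-\hat\mu}{\hat\lambda},$$
$$q_{\omega,k}(x)=\int H_\omega^{(k)}(u-u_0)\chi_1(u)F(u+w(x))\,du .$$
Given the first two parts, $\hat\psi_0$ has mean $\Delta_{j_0}q_{\omega,k}$ and $\hat\psi_l$ has mean $\Delta_{j_l}v$. By independence of the groups, $T_{\omega,k,\mathbf j}$ has mean
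$$\theta_{\omega,k,\mathbf j}=\int\Delta_{j_0}q_{\omega,k}\prod_{l=1}^k\Delta_{j_l}v\,dx .$$

**LEMMA 2.1.** *On an event that depends only on the first two parts and has probability at least $1-A/n$,*
$$\|w\|_\infty\le A\delta,\qquad\|v-w\|_\infty\le A(\delta^2+e_n),\qquad\Big|\int v\Big|\le Ae_n .$$

**LEMMA 2.2.** *Condition on the first two parts, on the event of Lemma 2.1, and write $y=\omega\delta$. Then $\|q_{\omega,k}\|_\infty\le A\omega^{k-t}$ for all $k$. The standard deviation of $T_{\omega,0,0}$ is at most $A(\omega/n)^{1/2}$. For $1\le k\le\log n$,*
$$|\theta_{\omega,k,\mathbf j}|\le(Ay)^\kappa e^{2y}\omega^{-t}2^{-s|\mathbf j|},\qquad\mathrm{sd}(T_{\omega,k,\mathbf j})\le(Ay)^\kappa e^{2y}\omega^{-t}N(\mathbf j)/D_\omega .$$

**PROOF OF THEOREM 2.1.** Since $\hat F(u_0)\in[0,1]$, the complement of the event in Lemma 2.1 contributes $O(n^{-1/2})$. We work conditionally on the first two parts, on that event. By (1.2), $y\le c_1\log n$ for all $\omega\le\Omega$.

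*Step 1.* We first treat the untruncated expansion. Convolution with $H_\omega$ produces an entire function, and $\sum_{\omega\le\Omega}H_\omega=K_\Omega$. Hence
$$\sum_{\omega\le\Omega}\sum_{k\ge0}\frac{v^kq_{\omega,k}}{k!}=\int K_\Omega(u-u_0+v)\chi_1(u)F(u+w)\,du=F(u_0+w-v)+O(\Omega^{-t}).$$
The last equality holds because $K$ has integral 1 and vanishing moments. The terms with $k>\log n$ sum to at most $A\sum_{k>\log n}(Ac_1)^k$, which is $O(1/n)$ for small $c_1$.

Now integrate over $x$ and use $\int w=0$ and Lemma 2.1. This gives
$$\int F(u_0+w-v)\,dx=F(u_0)+O(e_n+\delta^{2\min(t,2)}).$$
The remainder is $o(r_n)$, because $\delta^{2t}=o((\delta/\log n)^t)$ and $\delta^4=o(n^{-\rho_3})$. Since $\int v^kq_{\omega,k}=\sum_{\mathbf j}\theta_{\omega,k,\mathbf j}$, we obtain
$$\sum_{\omega\le\Omega}\sum_{k\le\log n}\frac1{k!}\sum_{\text{all }\mathbf j}\theta_{\omega,k,\mathbf j}=F(u_0)+O(\Omega^{-t}+r_n).\tag{2.1}$$

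*Step 2.* Fix $\omega$. By Minkowski's inequality, the $L_2$ distance between (1.4) and the left side of (2.1) is bounded term by term. A kept term contributes its standard deviation, and an omitted term contributes $|\theta|$.

The omitted terms with $\kappa\le1$ vanish by orthogonality of the $\Delta_j$. The two kept ones contribute at most $Ae^{2y}(\omega/n)^{1/2}$. A term with $\kappa\ge2$ contributes at most
$$\frac{(Ay)^\kappa e^{2y}\omega^{-t}}{k!}\min\{2^{-s|\mathbf j|},\,N(\mathbf j)/D_\omega\}.$$

For $D>0$, $\rho_3<\alpha_2<1$ and $0<\alpha_3<2s/(2s+d)$, we have
$$\sum_{j\le j'}\min\{2^{-s(j+j')},2^{jd/2}/D\}\le AD^{-\rho_3},\tag{2.2}$$
$$\sum_{j\le j'}\min\{2^{-s(j+j')},1/D\}\le AD^{-\alpha_2},\qquad\sum_{\mathbf j}\min\{2^{-s|\mathbf j|},2^{d|\mathbf j|/2}/D\}\le A^{k+1}D^{-\alpha_3}.$$
The last two bounds follow from $\min(a,b)\le a^{1-\alpha}b^\alpha$. For (2.2), the same inequality bounds the sum over $j'$ by $A2^{-2sj}(2^{j(2s+d/2)}/D)^\alpha$ for fixed $\alpha\in[0,1)$. Take $\alpha=\alpha_2$ when $2^{j(2s+d/2)}\le D$ and $\alpha=0$ otherwise, and sum the two geometric series.

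Summing over $k$, we find that frequency $\omega$ contributes at most
$$Ae^{Ay}\{(\omega/n)^{1/2}+E_1(\omega)+E_2(\omega)+E_3(\omega)\},\tag{2.3}$$
where
$$E_1=y^2\omega^{-t}(D_\omega\sqrt{\log n})^{-\rho_3},\qquad E_2=y^2\omega^{-t}D_\omega^{-\alpha_2},\qquad E_3=y^3\omega^{-t}D_\omega^{-\alpha_3}.$$

*Step 3.* We sum (2.3) over $\omega$. Each $\log E_i$ is affine in $\log\omega$, so we examine the two ends.

At $\omega=1$, the relation $h^{2s+d}\asymp\log n/n$ gives $E_1(1)\asymp n^{-\rho_3}$, and $E_2(1)=o(E_1(1))$. As $\alpha_3\uparrow2s/(2s+d)$, the polynomial exponent of $E_3(1)$ tends to $s(6s+4d)/(2s+d)^2$. This exceeds $\rho_3$, because $(6s+4d)(4s+d)>4(2s+d)^2$. We fix $\alpha_3$ so that $E_3(1)=o(n^{-\rho_3})$.

At $\omega=\Omega$, with the appropriate $\kappa\in\{2,3\}$ and $\alpha\in(0,1)$,
$$E_i(\Omega)\le(\Omega\delta)^{\kappa-\alpha}\,\Omega^{-t(1-\alpha)}(\Omega/n)^{\alpha/2}.\tag{2.4}$$

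Suppose that $(s,t,d)$ is not exceptional, and put $\rho=\min\rho_i$. Then $\Omega^{-t}\asymp r_n$ and $(\Omega/n)^{1/2}\le r_n$. Moreover, for some $c>0$ not depending on $c_1$, one of the following holds:

- $\rho<\rho_2$, and then $\Omega\delta\le n^{-c}$;
- $\rho=\rho_2<\rho_1$, and then $(\Omega/n)^{1/2}\le n^{-c}r_n$.

Since $e^{Ay}\le n^{Ac_1}$, in both cases $\sum_\omega e^{Ay}(\omega/n)^{1/2}=O(r_n)$ for small $c_1$. Also, (2.4) gives $E_i(\Omega)=O(n^{-c_2}r_n)$, with $c_2>0$ not depending on $c_1$. Interpolating between the two ends and using $\Omega\le n$, we get $E_i(\omega)=O(\omega^{-c_2}r_n)$. Splitting the sum at $\omega=1/\delta$ gives
$$\sum_{\omega\le\Omega}e^{Ay}\omega^{-c_2}=O(1+n^{Ac_1}\delta^{c_2})=O(1)$$
for small $c_1$. This proves the first assertion.

In the exceptional case, $y\le1$ and $\delta\asymp(\log n/n)^{1/(2t+1)}$. Each of $\Omega^{-t}$, $(\Omega/n)^{1/2}$, $E_i(1)$ and $E_i(\Omega)$ is then $O(\delta^t)$. There are $O(\log n)$ frequencies, so the error is $O(\delta^t\log n)=O(r_n(\log n)^{3/2})$. □

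## 3. Lower bound on the risk

**THEOREM 3.1.** *For every $f$ satisfying A2 and every $u_0\in[-1,1]$, the following hold with a constant $c>0$ and all large $n$. If $t>1$, then $\mathcal R_n\ge cr_n$. If $t=1$, then $\mathcal R_n\ge c\{n^{-1/3}+\delta/(\log n)^2\}$.*

We use the method of two priors (Tsybakov (2009), Section 2.7.4). Suppose that the two marginal laws of the data are at total variation distance at most $1/2$. Suppose also that, with prior probability tending to one, $F(u_0)\le z-a$ under one prior and $F(u_0)\ge z+a$ under the other. Then $\mathcal R_n\ge ca$.

We specify distribution functions on $[-6,6]$ and extend them arbitrarily. A pair $(F,g)$ with $\bar g=\int g\ne0$ stands for $(F(\cdot-\bar g),g-\bar g)$. This pair gives the same law of the data, and its value at $u_0$ differs from $F(u_0)$ by $O(|\bar g|)$.

Let $F_0(u)=1/2+u/30$. Let $\phi\ge0$ be smooth and supported in $(-1,1)^d$, with $\sum_{\ell\in\mathbb Z^d}\phi(\cdot-\ell)=1$. The norm $\|\cdot\|$ of a signed measure is its total absolute mass.

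**PROOF OF THEOREM 3.1.** We treat the three terms in turn.

*Step 1.* Take $g=0$ and $b=n^{-1/(2t+1)}$. Compare $F_0$ with $F_0+cb^t\chi((\cdot-u_0)/b)$. For small $c$, both satisfy A4, and the Kullback–Leibler divergence is at most $Ac^2nb^{2t+1}=Ac^2$. Hence $\mathcal R_n\ge c'n^{-\rho_1}$.

*Step 2.* For the second term we may assume $\rho_2\le\rho_1$, since otherwise Step 1 covers it. Put
$$\eta=\delta^{(t-1)/2},\quad k_0=\text{a large constant}\qquad(t>1),$$
$$\eta=e^{-2}3^{-d},\quad k_0=\lceil2\log n\rceil\qquad(t=1).$$
In both cases
$$\eta\ge1/n,\qquad n(e3^d\eta)^{k_0}\to0,\qquad(2/\eta)^{k_0}\le n^A.\tag{3.1}$$

Let $R=\lceil A_1\log n\rceil$, $\omega=A_2k_0R/\delta$ and $a=c\omega^{-t}$. The large constants $A_1,A_2$ are chosen below, and the constants $A$ do not depend on them. Define
$$F_\pm(u)=F_0(u)\pm a\cos\{\omega(u-u_0)\},\qquad g_\xi(x)=\sum_\ell\xi_\ell\,\phi(x/h-\ell).$$
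The $\xi_\ell$ are independent. Their common density $p$ is the $R$-fold convolution of a smooth even density on $[-c\delta/R,c\delta/R]$, obtained by rescaling a fixed one. Thus
$$|\xi_\ell|\le c\delta,\qquad\int|p^{(r)}|\le(AR/\delta)^r\quad(r\le R).\tag{3.2}$$

For small $c$, A3 and A4 hold after centring. Also $\mathrm E\bar g_\xi^2\le A\delta^2h^d\le Ae_n^2=o(a^2)$, because $\rho_2<1/2$. The two values of the target are therefore separated by order $a\asymp\{\delta/(k_0\log n)\}^t$, which is the desired bound. It remains to show that the two mixtures over $\xi$ are at distance $o(1)$.

Call the cubes of the grid of side $h$ *cells*. On a cell, $g_\xi$ depends only on the $\xi_\ell$ at its vertices. Adding a constant to all of these adds the same constant to $g_\xi$ on that cell.

Condition on all $(X_i,C_i)$. With probability tending to one, every cell contains at most $m=A\log n/\delta^2$ observations, and we assume this. Let $\mathsf P_Q^0,\mathsf P_Q^+,\mathsf P_Q^-$ be the laws of the responses in the cell $Q$ under $F_0,F_+,F_-$, given $\xi$. Define signed measures $\mathsf S_Q^\pm$ of total mass one by
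$$\mathsf P_Q^\pm=(1-\eta)\mathsf P_Q^0+\eta\,\mathsf S_Q^\pm.\tag{3.3}$$

These measures are almost positive. Indeed, under $\mathsf P_Q^0$ the logarithm of $\Lambda=d\mathsf P_Q^\pm/d\mathsf P_Q^0$ is a sum of at most $m$ independent terms bounded by $Aa$, and its mean is at least $-Ama^2$. Our choices give $ma^2\log n=o(\eta^2)$. By Hoeffding's inequality, $\mathsf P_Q^0(\Lambda<1-\eta)\le n^{-4}$. The negative part of $\mathsf S_Q^\pm$ therefore has mass at most $n^{-3}$. There are at most $n$ cells, so every product of such measures over distinct cells has norm at most 2.

Let $O$ be a random set containing each cell independently with probability $\eta$. By (3.3), the two mixtures are $\mathrm E_O\mathsf M_O^+$ and $\mathrm E_O\mathsf M_O^-$, where
$$\mathsf M_O^\pm=\mathrm E_\xi\Big[\bigotimes_{Q\in O}\mathsf S_Q^\pm\otimes\bigotimes_{Q\notin O}\mathsf P_Q^0\Big].$$
Call two cells adjacent if they share a vertex. A given cell belongs to at most $(e3^d)^{k_0}$ connected sets of $k_0$ cells. By (3.1), with probability tending to one, every connected component of $O$ has at most $k_0$ cells. The remaining sets $O$ contribute $o(1)$ to the distance, since $\|\mathsf M_O^\pm\|\le2$.

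For a set $O$ with only such small components, we change the sign from $+$ to $-$ in one component $\mathcal K$ at a time. Let $\mathcal V$ be the set of vertices of $\mathcal K$, and let $\mathcal N$ be the set of cells with a vertex in $\mathcal V$. The cells of $\mathcal N\setminus\mathcal K$ are not in $O$. The factors for cells outside $\mathcal N$ do not involve $\xi_{\mathcal V}$, and their product has norm at most 2.

In each cell of $\mathcal K$, substitute $\mathsf S_Q^\pm=\eta^{-1}\mathsf P_Q^\pm-(\eta^{-1}-1)\mathsf P_Q^0$ and expand the product. The absolute values of the coefficients sum to at most $(2/\eta)^{k_0}$. Each resulting term is covered by the next lemma.

**LEMMA 3.1.** *If $A_2$ is sufficiently large, then for every $\mathcal K'\subset\mathcal K$ and every admissible value of the $\xi_\ell$, $\ell\notin\mathcal V$,*
$$\Big\|\mathrm E_{\xi_{\mathcal V}}\Big[\Big(\bigotimes_{Q\in\mathcal K'}\mathsf P_Q^+-\bigotimes_{Q\in\mathcal K'}\mathsf P_Q^-\Big)\otimes\bigotimes_{Q\in\mathcal N\setminus\mathcal K'}\mathsf P_Q^0\Big]\Big\|\le n^Ae^{-R}.$$

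There are at most $n$ components, so
$$\|\mathsf M_O^+-\mathsf M_O^-\|\le2n(2/\eta)^{k_0}n^Ae^{-R}.$$
By (3.1), this tends to zero if $A_1$ is large.

*Step 3.* For the third term we may assume $\rho_3<\rho_1$, so that $4s<d$. Put $h_1=1/\lceil n^{2/(4s+d)}\rceil$ and $\gamma=ch_1^s$. Then $nh_1^d\to0$. In this step $A$ does not depend on $c$.

Let $\phi_2=\phi/\{\sum_\ell\phi^2(\cdot-\ell)\}^{1/2}$ and $F_1(u)=F_0(u)+u^2/1200$. We compare the pair $(F_1,0)$ with the random pair
$$F=F_1-\gamma^2/1200,\qquad g(x)=\gamma\sum_\ell\xi_\ell\,\phi_2(x/h_1-\ell),$$
where the $\xi_\ell$ are independent random signs. For small $c$, A3 and A4 hold after centring. Since $\mathrm E\bar g^2\le A\gamma^2h_1^d=o(\gamma^4)$, the targets are separated by order $\gamma^2\asymp n^{-\rho_3}$.

We have $\mathrm Eg(x)=0$ and $\mathrm Eg^2(x)=\gamma^2$ for every $x$. Hence $\mathrm E_\xi F(z-g(x))=F_1(z)$ for all $x$ and $|z|\le4$.

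Given the design, join two observations if their covariates are within $2h_1$ in the maximum norm. Both laws factorize over the connected components. On a component of size $k$, the likelihood ratio is $\mathrm E_\xi\prod_i(1+\beta_i)$, where $\mathrm E_\xi\beta_i=0$ and $|\beta_i|\le A\gamma$. It equals 1 if $k=1$, and in general it differs from 1 by at most $A2^k\gamma^2$.

Counting spanning trees, the expected number of components of size $k\ge2$ is at most
$$\binom nkk^{k-2}(Ah_1^d)^{k-1}\le n(Anh_1^d)^{k-1}.$$
Squared Hellinger distance is subadditive over products, so it is at most
$$A\gamma^4\sum_{k\ge2}4^kn(Anh_1^d)^{k-1}\le A\gamma^4n^2h_1^d\le Ac^4.$$
Taking $c$ small completes the proof. □

*Remark 3.1.* Step 2 holds conditionally on arbitrary examination times in $[-4,4]$. No choice of their distribution can therefore remove the second term. Theorem 3.1 also applies, a fortiori, when $f$ is unknown.

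## 4. Comparison of the three terms

Comparing $\rho_1$ with $\rho_2$ and $\rho_3$ gives the following consequence of the two theorems.

**COROLLARY 4.1.** *Under A1–4, put*
$$\sigma(t)=\max\Big\{\frac1{2t-1},\ \frac t{4t+4}\Big\}.$$
*If $s/d>\sigma(t)$, then $\mathcal R_n\asymp n^{-t/(2t+1)}$, as if $g$ were known. If $s/d<\sigma(t)$, then $\mathcal R_n$ is larger than this by a positive power of $n$.*

The two expressions in $\sigma(t)$ agree at $t^*=(5+\sqrt{57})/4\approx3.14$. The third term of (1.2) can dominate only if $t\ge t^*$, and the second only if $t<4$. Table 1 gives the exponents for $s=2$, the smoothness considered by Honda (2004).

Table 1. The exponent $\min\rho_i$ for $s=2$. The index of the dominant term is in parentheses.

| | $d=1$ | $d=4$ | $d=8$ | $d=16$ |
|---|---|---|---|---|
| $t=1$ | 1/3 (1) | 1/4 (2) | 1/6 (2) | 1/10 (2) |
| $t=2$ | 2/5 (1) | 2/5 (1) | 1/3 (2) | 1/5 (2) |
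| $t=4$ | 4/9 (1) | 4/9 (1) | 4/9 (1) | 1/3 (3) |

Retaining only $k=0$ in (1.4) gives the plug-in estimator, which smooths the responses against $C-\tilde g(X)$. The misalignment $w$ causes a bias of $O(\delta^{\min(t,2)})$. For $t\le2$, Theorem 3.1 shows that no bias correction improves on the plug-in rate by more than a power of $\log n$.

Three matters are left open. We have not closed the logarithmic gaps in the exceptional case or for $t=1$, $s<d$. The estimator uses $s$, $t$ and $M$, and is not adaptive. Finally, our upper bound does not cover an unknown design density.

## 5. Technical proofs

We use the following standard properties of piecewise polynomial projections. The kernel $\Delta_j(x,x')$ is bounded by $A2^{jd}h^{-d}$ and vanishes unless $|x-x'|\le A2^{-j}h$. Moreover,
$$\|\Delta_0\varphi\|_\infty\le A\|\varphi\|_\infty,\qquad\|\varphi-P_j\varphi\|_\infty\le A2^{-js}h^s[\varphi]_s.\tag{5.1}$$

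**PROOF OF LEMMA 2.1.** The function $\Psi$ has bounded derivatives of every order, and $\Psi'\ge1/M$ on $[-3,3]$. For $|z|\le2$, the mean of $\hat\Phi(\cdot,z)$ is $P_0\{\Psi(z-g)\}$. By (5.1), this is within $A\delta$ of $\Psi(z-g)$.

Apply Bernstein's inequality to the polynomial coefficients of $\hat\Phi(\cdot,z)$ in each cell, for $z$ on a grid of spacing $n^{-2}$. The Lipschitz constant in $z$ is at most $Ah^{-d}\le An$. With probability at least $1-1/n$, we therefore have
$$\sup_{x,\,|z|\le2}|\hat\Phi(x,z)-\Psi(z-g(x))|\le A\delta+A\{\log n/(nh^d)\}^{1/2}\le A\delta .$$
On this event the criterion (1.3) is at most $A\delta$ at $g$, and hence also at $\tilde g$. It follows that
$$|\Psi(w(x)-\tilde g(0))-\Psi(w(0)-\tilde g(0))|\le A\delta .$$
Both arguments lie in $[-3,3]$, so $|w(x)-w(0)|\le A\delta$. Since $\int w=0$, we get $\|w\|_\infty\le A\delta$.

Given $\tilde g$, the averages defining $\hat\mu$ and $\hat\lambda$ have means $\int\Psi(w)$ and $\int\Psi'(w)$. By Hoeffding's inequality, they are within $Ae_n$ of these means with probability at least $1-1/n$. This gives $|\int v|\le Ae_n$ and
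$$|\hat\mu-\Psi(0)|\le A(\delta^2+e_n),\qquad|\hat\lambda-\Psi'(0)|\le A\delta .$$
Expanding $\Psi(w)$ about 0 yields the bound on $v-w$. □

**PROOF OF LEMMA 2.2.** We first bound the means $\psi_l=\mathrm E\hat\psi_l$. Write $q_{\omega,k}=J\circ w$, where
$$J(z)=\int H_\omega^{(k)}(u-u_0-z)\chi_1(u-z)F(u)\,du,\qquad|z|\le1.$$
For a Hölder function $\varphi$ on $\mathbb R$, the vanishing moments of $H_\omega$, $\omega\ge2$, give $\|H_\omega*\varphi\|_\infty\le A\omega^{-t}\|\varphi\|_{(t)}$. This bound is trivial for $\omega=1$.

The spectrum of $H_\omega*\varphi$ lies in $[-\omega,\omega]$. By Bernstein's inequality for band-limited functions, each differentiation multiplies its sup norm by at most $\omega$. Applying this to $\varphi=\chi_1^{(r)}(\cdot-z)F$ and using Leibniz's rule, we get
$$|J^{(i)}|\le A\omega^{k+i-t}\qquad(0\le i\le\underline s+1),$$
with $A$ independent of $k$. The case $i=0$ is the bound on $q_{\omega,k}$.

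The function $w(h\,\cdot)/\delta$ on $[0,1/h]^d$ has bounded sup norm and bounded seminorm $[\cdot]_s$. By interpolation on unit cubes, it has bounded Hölder norm. The chain rule then gives
$$h^s[J\circ w]_s\le A\max_{1\le i\le\underline s+1}\delta^i\|J^{(i)}\|_\infty\le A\omega^{k-t}ye^y .$$
Also $\|v\|_\infty\le A\delta$ and $[v]_s\le A$. By (5.1), $\|\psi_l\|_\infty\le b_l$, where
$$b_l=A\delta2^{-sj_l}\ \ (l\ge1),\qquad b_0=\begin{cases}A\omega^{k-t},&j_0=0,\\A\omega^{k-t}ye^y2^{-sj_0},&j_0\ge1.\end{cases}$$
Multiplying these bounds proves the assertion about $\theta_{\omega,k,\mathbf j}$.

We turn to the variance. Put $\sigma_0^2=\omega^{2k+1}$ and $\sigma_l^2=1$ for $l\ge1$. Plancherel's identity gives $\int(H_\omega^{(k)})^2\le A\sigma_0^2$, and the $V_i$ are bounded. Hence
$$\mathrm E\hat\psi_l(x)\hat\psi_l(x')=(1-1/m)\psi_l(x)\psi_l(x')+\Gamma_l(x,x'),$$
where
$$|\Gamma_l|\le\nu_l^2:=A\sigma_l^22^{j_ld}h^{-d}/m,\qquad\iint|\Gamma_l|\le A\sigma_l^2/m .$$

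Multiply these identities over $l$, integrate, and subtract $(1-1/m)^{k+1}\theta^2$, which is at most $\theta^2$. Telescoping in any order $\prec$ of the factors gives
$$\mathrm{Var}\,T_{\omega,k,\mathbf j}\le\sum_{l=0}^k\frac{A\sigma_l^2}m\prod_{l'\prec l}(b_{l'}^2+\nu_{l'}^2)\prod_{l'\succ l}b_{l'}^2.\tag{5.2}$$
For $k=0$ the right side is at most $A\omega/n$, as claimed.

For $1\le k\le\log n$ we have
$$h^{-d}/m\le A(k+1)\delta^2/\log n\le A\delta^2.\tag{5.3}$$
Thus $b_l^2+\nu_l^2\le A\delta^22^{j_ld}$ for $l\ge1$. Using $t\ge1$, we also have
$$b_0^2+\nu_0^2\le\begin{cases}A\omega^{2k-1}(1+y^2),&j_0=0,\\Ae^{2y}\omega^{2k+1}\delta^22^{j_0d},&j_0\ge1.\end{cases}$$
In both cases, every summand of (5.2) is at most
$$A^{k+1}e^{4y}\,\frac{y^{2\kappa}}{m\omega\delta^2}\,2^{d|\mathbf j|}.$$
Now $(n\omega\delta^2)^{-1}=\omega^{-2t}/D_\omega^2$, and factors polynomial in $k$ can be absorbed into $A^k$. This proves the variance bound for $\kappa\ne2$.

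If $\kappa=2$, place the factor of level $j'$ last in the order $\prec$. Its $\nu_l$ then does not appear in (5.2). Since $k\le2$, the first inequality in (5.3) allows us to replace $2^{jd}$ by $1+2^{jd}/\log n$ in the bound for the factor of level $j$. So $2^{d|\mathbf j|}$ is replaced by $N(\mathbf j)^2$, as required. □

**PROOF OF LEMMA 3.1.** In this proof $\xi$ and $\xi'$ range over $\mathbb R^{\mathcal V}$, with the other coordinates fixed. Write $\mathbf p(\xi)=\prod_{\ell\in\mathcal V}p(\xi_\ell)$ and $\mathbf 1=(1,\dots,1)$.

Let $\mathsf L^\pm(\xi,\xi')$ be the product of Bernoulli laws, over the observations in the cells of $\mathcal N$, with success probabilities
$$F_0(C_i-g_\xi(X_i))\pm aI\{X_i\text{ lies in a cell of }\mathcal K'\}\cos\{\omega(C_i-g_{\xi'}(X_i)-u_0)\}.$$
Put
$$G(\xi,\xi')=\mathbf p(\xi)\{\mathsf L^+(\xi,\xi')-\mathsf L^-(\xi,\xi')\}.$$
We must bound $\|\int G(\xi,\xi)\,d\xi\|$.

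Let $\tau=\pi/\omega$. Adding $\tau\mathbf 1$ to $\xi'$ adds $\tau$ to $g_{\xi'}$ on every cell of $\mathcal K$, and so reverses the sign of the cosine. Hence $G(\xi,\xi'+\tau\mathbf 1)=-G(\xi,\xi')$. Translating the variable of integration gives, for every integer $r$,
$$\int G(\xi,\xi)\,d\xi=(-1)^r\int G(\xi+r\tau\mathbf 1,\xi)\,d\xi .$$
Average this over $r=0,\dots,R$ with weights $2^{-R}\binom Rr$. The right side becomes an $R$th difference in the first argument. Writing $\partial$ for the derivative in that argument along $\mathbf 1$, we obtain
$$\Big\|\int G(\xi,\xi)\,d\xi\Big\|\le(\tau/2)^R\sup_{\zeta\in\mathbb R}\int\|(\partial^RG)(\xi+\zeta\mathbf 1,\xi)\|\,d\xi.\tag{5.4}$$

Since $|\mathcal V|\le2^dk_0$, (3.2) and the multinomial formula give
$$\int|\partial^r\mathbf p|\le(Ak_0R/\delta)^r\qquad(r\le R).\tag{5.5}$$

Next let $\xi$ lie in the support of $\mathbf p$, and let $\xi'$ be arbitrary. Because $F_0$ is affine, $\mathsf L^\pm(\xi+z\mathbf 1,\xi')$ is a polynomial in $z$. Its Bernoulli parameters have the form $p_i+z\beta_i$, with $p_i\in[1/4,3/4]$ and $|\beta_i|\le1$. For complex $z$, the Cauchy–Schwarz inequality gives
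$$(|p_i+z\beta_i|+|1-p_i-z\beta_i|)^2\le1+\frac{|z\beta_i|^2}{p_i(1-p_i)}.$$
The cells of $\mathcal N$ contain at most $3^dk_0m\le Ak_0\log n/\delta^2$ observations. On the circle $|z|=\delta/k_0$, we therefore have $\|\mathsf L^\pm(\xi+z\mathbf 1,\xi')\|\le n^A$. Cauchy's estimate yields
$$\|\partial^r\mathsf L^\pm(\xi,\xi')\|\le r!\,(k_0/\delta)^rn^A\le n^A(k_0R/\delta)^r\qquad(r\le R).\tag{5.6}$$

By Leibniz's rule, (5.5) and (5.6), the right side of (5.4) is at most
$$n^A(A\tau k_0R/\delta)^R=n^A(A\pi/A_2)^R .$$
This is at most $n^Ae^{-R}$ when $A_2$ is large. □
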